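# Approximating the Spectrum of Every Graph under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering, label propagation and cut-based partitioning all use a graph through its Laplacian. Under local edge differential privacy, each vertex randomizes its own adjacency list before anyone else sees it. The standard approach then perturbs the Laplacian by about $\sqrt n$ in operator norm, which gives no guarantee on sparse graphs. We remove this barrier. We give a polynomial-time interactive protocol with pure $\varepsilon$-local edge privacy that, on every $n$-vertex graph $G$ with polynomially bounded weights, outputs a weighted graph $H$ satisfying, with high probability,
$$(1-\eta)L_G-\beta I\preceq L_H\preceq(1+\eta)L_G+\beta I,\qquad \beta=\frac{\operatorname{polylog}n}{\eta\varepsilon}.$$
The additive term is optimal up to logarithmic factors, even for a trusted curator with unlimited time. Spectral embeddings of arbitrary graphs can therefore be learned locally at polylogarithmic minimum degree. All cuts are preserved up to a factor $1\pm\eta$ and a nearly linear additive error. To our knowledge, this previously required both a curator and exponential time.

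## 1 Introduction

Learning from a network is difficult when its edges are sensitive and nobody is trusted to collect them. Local edge differential privacy (LEDP) models this situation. Each vertex knows its own edges and sends only randomized messages, and the whole conversation must reveal little about any one edge.

The general-purpose method in this model is randomized response, which perturbs every pair of vertices. The resulting noise matrix has operator norm of order $\sqrt n/\varepsilon$, while the adjacency matrix has norm at most its maximum degree. The guarantees we know for locally private spectral clustering of general graphs accordingly require degrees of at least about $\sqrt n$. We ask whether the spectrum of an arbitrary sparse graph can be learned in the local model at all.

**Motivating application.** Consider a messaging service whose contact lists are stored on users' devices. Its analysts want to find communities, propagate labels, and divide users into weakly connected groups for experiments. A user has far fewer than $\sqrt n$ contacts, and the graph need not follow any random model. One private synthetic graph with nearly the right Laplacian would serve all these tasks at no further privacy cost.

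We construct such a graph with additive error $\operatorname{polylog}(n)/(\eta\varepsilon)$. A curator can simulate our protocol, so the result also applies in the central model. There, for polynomially bounded weights, it settles a question left open by Eliáš et al. (2020): can a polynomial-time private algorithm preserve all cuts up to a factor $1\pm\eta$ and additive error $\tilde O(n)$?

The table compares the best bounds we know for unweighted graphs. It fixes $\varepsilon$ and $\eta$ and omits logarithms.

| Method | Privacy | Time | Additive cut error, with factor $1\pm\eta$ | Operator-norm error, maximum degree $d$ |
|---|---|---|---|---|
| Randomized response | local, pure | polynomial | $n^{3/2}$ | $\sqrt n$ |
| Eliáš et al. (2020) | central, pure | exponential | $n$ | – |
| Aamand et al. (2025) | central, approximate | polynomial | $n^{5/4+o(1)}$ | – |
| Fan et al. (2026) | central, approximate | polynomial | $n^{13/12+o(1)}$ | $(nd)^{1/4}$ |
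| **This paper** | **local, pure** | **polynomial** | $n$ | $\sqrt d$ |

Our protocol keeps a public guess of the graph and runs a noisy power iteration on the error of that guess. When a vertex's coordinate moves too quickly, the vertex is removed, and it supplies a direction in which to improve the guess. The main difficulty is to show that the error is small on the remaining vertices, because removals change the matrix during the iteration and can cause cancellations. We handle this with complex step sizes and the maximum modulus principle. Clustering the remaining vertices then converts an error relative to the degrees into an error relative to the Laplacian.

**Organization of the paper.** Section 2 states the objective and the privacy model. Section 3 presents the mechanisms, their guarantees and a matching lower bound. Section 4 derives consequences for learning. The theorems are proved in the Appendix.

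### 1.1 Related works

**Locally private graph analysis.** Work on LEDP has mostly treated individual statistics, including subgraph counts (Imola et al., 2021; Eden et al., 2023; Chen and Peng, 2026) and core decompositions (Dhulipala et al., 2022; Henzinger et al., 2024). Gupta et al. (2012) analyze randomized response for cuts. Hehir et al. (2022) show that it permits consistent spectral clustering of block models with degrees above $\sqrt n$. Suppakitpaisarn and Mukherjee (2025) use an interactive power iteration to treat well-clustered graphs outside the block model, again with minimum degree $\tilde\Omega(\sqrt n)$.

**Synthetic graphs with a curator.** Blocki et al. (2012) answer a fixed cut query with small multiplicative and additive error. Eliáš et al. (2020) use mirror descent to preserve all cuts of a graph of total weight $m$ with additive error $\tilde O(\sqrt{mn/\varepsilon})$, under approximate privacy. Liu et al. (2024) obtain spectral error $\tilde O(\min\{d,\sqrt n\})$. Aamand et al. (2025) introduce private expander decomposition for this problem, and Fan et al. (2026) improve their exponent.

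**Techniques.** We build on the following ideas.

- Our learner combines private multiplicative weights (Hardt and Rothblum, 2010) with the noisy power method (Hardt and Price, 2014).
- Complex interpolation for products of noncommuting matrices appears in Sutter et al. (2017). Lemma A.5 is an elementary counterpart for nested projections.
- The clustering step follows Kannan et al. (2004) and Spielman and Teng (2011). Centering inside each cluster while storing degrees separately appears in Andoni et al. (2016).
- We track degrees with the tree counter of Dwork et al. (2010) and Chan et al. (2011), as Henzinger et al. (2024) do.
- Fitzsimons (2026) obtains the square-root rate for query release under pure privacy, and Zou (2026) obtains it efficiently by perturbing the input. Lemma A.1 is an input perturbation in the same spirit, adapted to Gaussian answers.

## 2 Spectral Objective, Privacy Setting, and Baselines

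**Spectral objective.** The input is an undirected graph $G$ on $V=[n]$, with $n\ge2$, no loops, and edge weights in $[0,w]$. The bound $w\ge1$ is public, and unweighted graphs have $w=1$. Let $A_G$, $D_G$ and $L_G=D_G-A_G$ be the adjacency, degree and Laplacian matrices. We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$, and $\|X\|$ for the operator norm. Throughout, $\varepsilon,\eta\in(0,1]$.

**Definition 2.1.** A graph $H$ on $V$ with nonnegative weights is an *$(\eta,\beta)$-approximation* of $G$ if $\pm(L_H-L_G)\preceq\eta L_G+\beta I$.

**Privacy setting.** Vertex $v$ holds row $v$ of $A_G$. In each round, an untrusted server publishes queries. Each vertex replies using its row, its private coins and the public history.

**Definition 2.2.** A protocol is *$\varepsilon$-LEDP* if changing one edge weight by at most one changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

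On unweighted graphs this is the transcript guarantee of Eden et al. (2023). Our vertices keep private coins between rounds. Resampling those coins conditionally on a vertex's row and history gives memoryless randomizers with the same transcript law.

Running times count real arithmetic, with standard sampling and eigenvector computations treated as exact.

**Baselines and their limitations.** Randomized response adds noise to all pairs, however sparse the graph is. The noisy power method pays privacy for each direction it recovers, and a graph of degree $d$ can have about $n/d$ eigenvalues of order $d$. Running private multiplicative weights at each vertex answers many queries, but with biased errors. Such errors can erase the $n^{-1/2}$ correlation from which a power iteration starts. Our mechanisms use few queries, answer them without bias, and make progress throughout the graph at once.

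## 3 The Local-Laplacian and Local-Adjacency Mechanisms

Our main mechanism is **Local-Laplacian**. Omitting its clustering step gives **Local-Adjacency**, which needs few rounds and has error relative to the degrees.

Let $\ell=\lceil C_0\ln(nw)\rceil$, where $C_0$ is a sufficiently large absolute constant. Set $\theta=\eta/(12\ell^2)$ for Local-Laplacian and $\theta=\eta/\ell$ for Local-Adjacency. The other parameters are
$$\varepsilon_0=\frac{\varepsilon}{6\ell},\qquad \tau=\frac1{2\ell^{3/2}},\qquad \alpha=\frac{\tau\theta}2,\qquad T=\Big\lceil\frac{\ell}{\alpha^2}\Big\rceil,$$
$$Q=4\ell^5T,\qquad \sigma=\frac{\sqrt{2\ell Q}}{\varepsilon_0},\qquad \beta_0=\frac{\sigma\sqrt\ell}{\alpha}=\Theta\Big(\frac{\ell^8}{\theta^2\varepsilon}\Big).$$
If $\eta\varepsilon<1/(nw)$, the empty graph satisfies our guarantees, so we assume otherwise.

Both mechanisms work in $\ell$ *levels*. The server maintains a public set of *open* pairs, which initially contains all pairs. The *current graph* is $G$ restricted to the open pairs. Within a level, $A$, $a_v$, $d_v$ and $m$ denote its adjacency matrix, rows, degrees and total edge weight. We write $X[U]$ for the principal submatrix of $X$ on $U$, padded with zeros when needed.

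**Algorithm 1: one level.**

1. Each vertex reports $\tilde d_v=d_v+\operatorname{Lap}(1/\varepsilon_0)$. Set $b_v=\max\{\beta_0,\tilde d_v+2\beta_0\}$, $B=\operatorname{diag}(b)$ and $b(S)=\sum_{v\in S}b_v$.
2. Run Learn to obtain a public matrix $W$ and a set $U\subseteq V$.
3. In Local-Adjacency, add $W[U]$ to the output $\hat A$, which is initially zero. Close all pairs inside $U$.
4. In Local-Laplacian, add the output of Cluster to a matrix $N$, which is initially zero. Close all pairs inside each final cluster.

After the last level, Local-Laplacian sets $\beta_1=\eta\ell\beta_0/3+2$. It uses the ellipsoid method to find a graph $H$ with weights in $[0,w]$ such that
$$\pm(N-L_H)\preceq\tfrac\eta3L_H+2\beta_1I.\tag{1}$$
If this search fails, it returns the empty graph.

**Answering queries.** Let $h=2\ell/\varepsilon_0$. At the start of each level, vertex $v$ privately draws $\xi_v\in(h\mathbb Z)^n$ with independent coordinates satisfying $\mathbb P[\xi_v(u)=jh]\propto e^{-\ell|j|}$. Given $x\in\mathbb R^n$, it clips each coordinate to $[-1,1]$ and reports
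$$\langle a_v+\xi_v,\operatorname{clip}(x)\rangle+\mathcal N(0,\sigma^2),$$
with fresh Gaussian noise. We denote the vector of all reports by $\mathsf{Query}(x)$. A complex vector is submitted as two real queries. The vectors $\xi_v$ are zero with high probability, and serve only to make the privacy guarantee pure.

The next procedure removes vertices until the normalized error of $W$ has dropped by half. Let $Z=\{\frac12e^{2\pi ik/(\ell+1)}:0\le k\le\ell\}$, and let $P_j$ be the coordinate projection onto a set $U_j$.

**Algorithm 2: Halve$(W,U_0,\lambda)$.** For each stage $t=1,\dots,\ell$, do the following, and then return $U_\ell$.

1. For each $z\in Z$, perform $\ell$ runs from scratch. A run draws a fresh $g\sim\mathcal N(0,\tau^2I)$, sets $x_0=P_0g$, and computes
$$y_j=(\lambda B)^{-1}\big(\mathsf{Query}(x_{j-1})-Wx_{j-1}\big)\quad(1\le j\le t),$$
$$x_j=P_j(x_{j-1}+zy_j)\quad(1\le j<t).$$
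2. Obtain $U_t$ from $U_{t-1}$ by removing each $v$ for which some run has $|\operatorname{Re}y_t(v)|\ge\tau$ or $|\operatorname{Im}y_t(v)|\ge\tau$.
3. For each removed $v$, choose one such run. If the real part was large, record the *witness* $\Gamma_v=\operatorname{sign}(\operatorname{Re}y_t(v))\operatorname{clip}(\operatorname{Re}x_{t-1})$. Otherwise use imaginary parts.

**Algorithm 3: Learn.** Start with $W_{uv}=n^{-2}$ for $u\ne v$ and zero diagonal. Repeat the following $T$ times.

1. Set $U=V$ and $\lambda=3$. While $\lambda>\theta$, replace $U$ by Halve$(W,U,\lambda)$ and $\lambda$ by $\lambda/2$. Save the resulting pair $(W,U)$.
2. Every $v\notin U$ now has a witness. Set $\Gamma_v=0$ for $v\in U$, and update
$$W_{uv}\leftarrow W_{uv}\exp\big(\tfrac\alpha8(\Gamma_u(v)+\Gamma_v(u))\big).$$
3. For $v=1,\dots,n$, halve row and column $v$ of $W$ if that row's sum exceeds $2b_v$.

Return the saved pair that minimizes $b(V\setminus U)$.

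**Tracking degrees.** Cluster starts from $U$ and repeatedly splits a cluster in two. It needs each vertex's degree inside its current cluster.

For $v\in U$, let $X_1(v)=V\setminus U$, and let $X_{j+1}(v)$ be the set of vertices newly separated from $v$ by split $j$. These sets are public and disjoint, and there are at most $n$ of them. Whenever a dyadic interval $J\subseteq[n]$ of indices is completed, $v$ reports its total edge weight into $\bigcup_{j\in J}X_j(v)$, plus $\operatorname{Lap}(\ell/\varepsilon_0)$. The server decomposes the current prefix of indices into at most $\ell$ dyadic intervals and subtracts their reports from $\tilde d_v$. The result is its estimate $\tilde d_v^{\,C}$ of the degree of $v$ inside its cluster $C$.

Define the public matrices on $\mathbb R^C$
$$N_C=\operatorname{diag}(\tilde d^{\,C})-W[C],\qquad K_C=\beta_0\big(I-\mathbf 1\mathbf 1^\top/|C|\big).$$
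Let $\Pi_Cx$ be the restriction of $x$ to $C$ minus its $b$-weighted mean on $C$. A *sweep cut* of a vector separates a proper nonempty prefix of its sorted coordinates from the rest.

**Algorithm 4: Cluster.** Start with the single cluster $U$.

1. Look for a cluster $C$ and $x\in\mathbb R^C$ with $\sum_{v\in C}b_vx_v=0$ and
$$x^\top(N_C+K_C)x<\ell^{-2}\,x^\top B[C]\,x.$$
2. If they exist, split $C$ along the sweep cut of $x$ that minimizes $\mathbf 1_S^\top(N_C+K_C)\mathbf 1_S/b(S)$, where $S$ is the side of smaller $b$-weight. Update the degree estimates and return to step 1.
3. Otherwise output $\sum_C\Pi_C^\top N_C\Pi_C$.

### 3.1 Privacy guarantees

**Theorem 3.1.** *Local-Laplacian and Local-Adjacency are $\varepsilon$-LEDP.*

The Gaussian noise grows only as $\sqrt Q$, which on its own would give approximate privacy. The rare jumps $\xi_v$ bound the change in log-likelihood over a distance $h$, and the Gaussian noise bounds its curvature from below. Together these two facts bound its slope everywhere. The proof is in Appendix A.2.

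### 3.2 Approximation guarantees

**Theorem 3.2.** *For every $G$, with probability at least $1-1/n$, Local-Laplacian outputs an $(\eta,\beta)$-approximation of $G$ with*
$$\beta=O\Big(\frac{\log^{13}(nw)}{\eta\varepsilon}\Big).$$
*It runs in time polynomial in $n$, $1/\eta$ and $\log w$.*

**Theorem 3.3.** *Local-Adjacency uses $O(\eta^{-2}\log^{10}(nw))$ rounds and polynomial time. For every $G$, with probability at least $1-1/n$,*
$$\pm(\hat A-A_G)\preceq\eta D_G+O\Big(\frac{\log^{10}(nw)}{\eta\varepsilon}\Big)I.$$
*Given a bound $d$ on the maximum degree, a suitable choice of $\eta$ yields $\|\hat A-A_G\|=O(\sqrt{d/\varepsilon}\,\log^5(nw))$.*

Both theorems are proved in Appendix A.3. The next result, proved in Appendix A.4, shows that trusting a curator can improve them only by logarithmic factors.

**Theorem 3.4.** *Let $\varepsilon\le1/16$. Consider a central $\varepsilon$-edge-private algorithm for unweighted graphs that succeeds with probability at least $1/2$ on every input.*

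1. *If $\eta\le1/32$, $n\ge1/(\eta^2\varepsilon)$, and the algorithm outputs an $(\eta,\beta)$-approximation, then $\beta=\Omega(1/(\eta\varepsilon))$.*
2. *If $1/\varepsilon\le d\le n/2$ and the algorithm estimates $A_G$ for graphs of maximum degree at most $d$, then its operator-norm error is $\Omega(\sqrt{d/\varepsilon})$.*

## 4 Consequences for Learning on Graphs

Let $H$ and $\beta$ be as in Theorem 3.2. The following statements hold simultaneously on its success event.

**Corollary 4.1 (Cuts).** *For every $S\subseteq V$,*
$$|\operatorname{cut}_H(S)-\operatorname{cut}_G(S)|\le\eta\operatorname{cut}_G(S)+\beta\min\{|S|,n-|S|\}.$$

This follows by applying Definition 2.1 to the indicator of the smaller side. Given a bound $m$ on the total weight, optimizing $\eta$ gives purely additive error $\tilde O(\sqrt{mn/\varepsilon})$. The central rate of Eliáš et al. (2020) is therefore attainable with pure local privacy.

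**Corollary 4.2 (Spectral embeddings).** *Suppose that $\eta\le1/4$ and that $G$ has minimum degree at least $\beta/\eta$. Then the normalized Laplacians satisfy $\|\mathcal L_H-\mathcal L_G\|=O(\eta)$. For every $k$, the projections onto their bottom $k$ eigenvectors differ by $O(\eta/(\lambda_{k+1}-\lambda_k))$ in operator norm, where $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $\mathcal L_G$.*

*Proof.* Since $\|\mathcal L_G\|\le2$, we have $\|D_G^{-1/2}(L_H-L_G)D_G^{-1/2}\|\le3\eta$. The diagonal entries in Definition 2.1 show that the degrees of $H$ are within a factor $1\pm2\eta$ of those of $G$. This gives the first claim, and the Davis–Kahan theorem gives the second. ∎

No generative model is assumed, and the degree requirement does not grow with the number of communities.

**Corollary 4.3 (Label propagation).** *Let $\eta\le1/2$ and $\mu\ge\beta/\eta$. For $y\in\mathbb R^n$, let $f_G$ minimize $\mu\|f-y\|^2+f^\top L_Gf$, and define $f_H$ likewise. With $K=L_G+\mu I$,*
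$$\|K^{1/2}(f_H-f_G)\|\le2\eta\,\|K^{1/2}f_G\|.$$

*Proof.* Write $L_H+\mu I=K^{1/2}(I+E)K^{1/2}$. Then $\|E\|\le\eta$ and $K^{1/2}f_H=(I+E)^{-1}K^{1/2}f_G$. ∎

## 5 Conclusion

For spectral approximation of graphs, polynomial-time local protocols match unrestricted central algorithms up to logarithmic factors. Our results are asymptotic: the logarithmic factors are large, and we make no claim of practical performance. Local-Laplacian may also use a round for each split, for a total of $\tilde O(n+\eta^{-2})$. Reducing this to the $\tilde O(\eta^{-2})$ rounds of Local-Adjacency, and finding the right power of the logarithm, are left open.

## References

- Aamand, Chen, Dalirrooyfard, Mitrović, Nevmyvaka, Silwal and Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. ICML, 2025.
- Andoni, Chen, Krauthgamer, Qin, Woodruff and Zhang. On sketching quadratic forms. ITCS, 2016.
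- Blocki, Blum, Datta and Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- Chan, Shi and Song. Private and continual release of statistics. ACM TISSEC, 2011.
- Chen and Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.
- Chung. *Spectral Graph Theory*. AMS, 1997.
- Dhulipala, Liu, Raskhodnikova, Shi, Shun and Yu. Differential privacy from locally adjustable graph algorithms. FOCS, 2022.
- Dwork, Naor, Pitassi and Rothblum. Differential privacy under continual observation. STOC, 2010.
- Eden, Liu, Raskhodnikova and Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263, 2023.
- Eliáš, Kapralov, Kulkarni and Lee. Differentially private release of synthetic graphs. SODA, 2020.
- Fan, Liu, Peng, Xu and Zou. Private approximation of graph spectra and cuts via spectral amplifiers. Preprint, 2026.
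- Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.
- Gupta, Roth and Ullman. Iterative constructions and private data release. TCC, 2012.
- Hardt and Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
- Hardt and Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- Hehir, Slavković and Niu. Consistent spectral clustering of network block models under local differential privacy. Journal of Privacy and Confidentiality, 2022.
- Henzinger, Sricharan and Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. Preprint, 2024.
- Imola, Murakami and Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security, 2021.
- Kannan, Vempala and Vetta. On clusterings: good, bad and spectral. JACM, 2004.
- Liu, Upadhyay and Zou. Optimal bounds on private graph approximation. SODA, 2024.
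- Spielman and Teng. Spectral sparsification of graphs. SIAM Journal on Computing, 2011.
- Suppakitpaisarn and Mukherjee. Locally differentially private graph clustering via the power iteration method. Preprint, 2025.
- Sutter, Berta and Tomamichel. Multivariate trace inequalities. Communications in Mathematical Physics, 2017.
- Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## A Appendix

### A.1 Notation and standard facts

| Symbol | Meaning |
|---|---|
| $A,\ a_v,\ d_v,\ m$ | adjacency matrix, rows, degrees and total weight of the current graph |
| $d(S),\ b(S)$ | sums of $d_v$ and $b_v$ over $S$ |
| $W$ | public symmetric guess for $A$ |
| $\Delta=A-W$ | its error, with rows $\Delta_v$ |
| $M=B^{-1/2}\Delta B^{-1/2}$ | normalized error |
| $L_C$ | Laplacian of the subgraph of the current graph induced on $C$ |

For large $C_0$, the parameter choices and the assumption $\eta\ge1/(nw)$ give
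$$\ell\ge128\ln(nw),\qquad 4\ell(\ell+1)nw\le e^{\ell/8},\qquad \lceil\log_2(3/\theta)\rceil\le\ell,\qquad \theta\beta_0\ge2\ell^3/\varepsilon_0.\tag{2}$$

We use the sweep form of Cheeger's inequality (see Chung, 1997). The version with vertex weights follows from the usual one by adding self-loops.

**Cheeger's inequality.** *Let $L$ be the Laplacian of a nonnegatively weighted graph, and let each $b_v>0$ be at least the degree of $v$. If $x\ne0$ and $\sum_vb_vx_v=0$, then some sweep cut of $x$, with side $S$ of smaller $b$-weight, satisfies*
$$\frac{\mathbf 1_S^\top L\mathbf 1_S}{b(S)}\le\sqrt{\frac{2\,x^\top Lx}{\sum_vb_vx_v^2}}.$$

### A.2 Proof of Theorem 3.1

The query answers are covered by the following lemma.

**Lemma A.1.** *Fix $q\le Q$, queries $x_1,\dots,x_q\in[-1,1]^n$ and answers $y_1,\dots,y_q\in\mathbb R$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, let $\xi$ be distributed as $\xi_v$, and put*
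$$p(a)=\mathbb E_\xi\prod_{j=1}^q\varphi_\sigma\big(y_j-\langle a+\xi,x_j\rangle\big).$$
*Then $\ln p$ is $\varepsilon_0$-Lipschitz in each coordinate of $a\in\mathbb R^n$.*

One call to Halve makes $\sum_{t=1}^\ell2t\ell(\ell+1)\le4\ell^4$ real queries. By (2), a level has at most $\ell T$ such calls. It therefore makes at most $Q$ queries on every execution.

Fix the public coins and a transcript. They determine the open pairs, the queries and the sets $X_j(v)$. Private coins are independent across vertices, levels and types of report. The transcript density is thus a product with at most three factors for each vertex and level: one for the degree, one for the query answers, and one for the dyadic reports.

Change the weight of $\{u,v\}$ by at most one. Only the factors of $u$ and $v$ are affected, and at each level their current rows change by at most one in a single coordinate.

- The degree factor changes by a ratio of at most $e^{\varepsilon_0}$.
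- The query factor changes by a ratio of at most $e^{\varepsilon_0}$, by Lemma A.1.
- The sets $X_j(v)$ are disjoint, so each coordinate enters at most $1+\log_2n\le\ell$ dyadic reports. This factor also changes by a ratio of at most $e^{\varepsilon_0}$.

The total privacy loss is at most $2\cdot3\ell\varepsilon_0=\varepsilon$. ∎

#### Proof of Lemma A.1

Fix a coordinate $u$. Let $f(s)=\ln p(a+se_u)$ and $\mu=Q/\sigma^2=\varepsilon_0^2/(2\ell)$. The function $f$ is differentiable, since the terms of the mixture are positive and have uniformly bounded derivatives.

Shifting $\xi(u)$ by $h$ changes its probability by a factor of at most $e^\ell$. Hence $f(s\pm h)-f(s)\le\ell$ for every $s$.

For fixed $\xi$, the logarithm of the product is a quadratic in $s$ with second derivative $-\sum_jx_j(u)^2/\sigma^2\ge-\mu$. Sums of log-convex functions are log-convex, so $f(s)+\mu s^2/2$ is convex.

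For fixed $s$, the function $\psi(t)=f(s+t)-f(s)+\mu t^2/2$ is therefore convex, with $\psi(0)=0$ and $\psi'(0)=f'(s)$. It follows that
$$\pm hf'(s)\le\psi(\pm h)\le\ell+\mu h^2/2.$$
With $h=2\ell/\varepsilon_0$, this gives $|f'(s)|\le\ell/h+\mu h/2=\varepsilon_0$. ∎

### A.3 Proof of Theorems 3.2 and 3.3

Call the noise of a level *regular* if every $\xi_v$ is zero and every Laplace variable has magnitude at most $\ell$ times its scale. These variables can be drawn in advance, independently of all Gaussian variables. Regularity fails with probability $O(n^2e^{-\ell})$. By (2), it implies
$$d_v+\beta_0\le b_v\le d_v+3\beta_0.\tag{3}$$
It also implies that every estimate $\tilde d_v^{\,C}$ has error at most $2\ell^3/\varepsilon_0\le\theta b_v$.

The next two propositions describe one level.

**Proposition A.2.** *Condition on regular noise. Except with probability $O(nT\ell^5e^{-\ell/2})$, Learn returns a pair $(W,U)$ such that*
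$$\pm(A-W)[U]\preceq\theta B[U],\tag{4}$$
*and such that $d(V\setminus U)\le m/4$ if $m\ge1$.*

**Proposition A.3.** *Suppose the noise is regular and (4) holds. Then the edges between different final clusters have total weight at most $m/4$. Moreover, every final cluster $C$ and every $x\in\mathbb R^n$ satisfy*
$$\big|x^\top(\Pi_C^\top N_C\Pi_C-L_C)x\big|\le\frac\eta3\Big(x^\top L_Cx+\beta_0\sum_{v\in C}x_v^2\Big).\tag{5}$$

We have $T=O(\ell^8n^2w^2)$. For large $C_0$, a union bound shows that these conclusions hold at all $\ell$ levels with probability at least $1-1/n$. Assume that they do.

An edge stays open only if it touches $V\setminus U$ or joins two clusters. The total weight therefore drops by at least half at each level with $m\ge1$, and it never increases. It starts at no more than $n^2w$, so it is below one after $\ell$ levels. The adjacency matrix and Laplacian of the leftover graph have norm at most $2$. Every other edge is closed at exactly one level.

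**Local-Adjacency.** Summing (4) over the levels and using (3) gives
$$\pm(\hat A-A_G)\preceq\theta\ell(D_G+3\beta_0I)+2I=\eta D_G+(3\eta\beta_0+2)I.$$
Here $\beta_0=O(\ell^{10}/(\eta^2\varepsilon))$, which gives the stated bound. The runs within a stage are executed in parallel, so there are $O(\ell^4T)=O(\ell^{10}/\eta^2)$ rounds.

For the operator-norm bound, take $\eta=\ell^5/\sqrt{\varepsilon d}$. If this exceeds one, the zero matrix already has error at most $d\le\ell^5\sqrt{d/\varepsilon}$. This proves Theorem 3.3.

**Local-Laplacian.** Clusters within a level are disjoint. Summing (5) over clusters and levels gives
$$\pm(N-L_G)\preceq\tfrac\eta3L_G+\beta_1I.\tag{6}$$
Any graph whose weights are within $1/(2n)$ of those of $G$ has Laplacian within $1/2$ of $L_G$ in operator norm. By (6), it satisfies (1). The convex feasible set therefore contains a cube of side $1/(2n)$. An eigenvector computation supplies a separation oracle, so the ellipsoid method finds a feasible $H$ in polynomial time.

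Combining (1) and (6) yields
$$(1-\tfrac\eta3)L_H\preceq(1+\tfrac\eta3)L_G+3\beta_1I,\qquad (1+\tfrac\eta3)L_H\succeq(1-\tfrac\eta3)L_G-3\beta_1I.$$
Thus $H$ is an $(\eta,5\beta_1)$-approximation. Here $\beta_0=O(\ell^{12}/(\eta^2\varepsilon))$, so $\beta_1=O(\ell^{13}/(\eta\varepsilon))$. Each level has at most $Q$ queries and $n-1$ splits, which gives the running time. ∎

#### Proof of Proposition A.2

We first state the guarantee of Halve.

**Lemma A.4.** *Condition on regular noise and on the history before a call to Halve. Suppose that $\lambda\ge\theta$ and $\|M[U_0]\|\le\lambda$. Except with probability $O(n\ell^4e^{-\ell/2})$, we have $\|M[U_\ell]\|\le\lambda/2$, and every removed vertex satisfies*
$$\langle\Delta_v,\Gamma_v\rangle\ge\alpha b_v.\tag{7}$$

At the start of every iteration of Learn, row $v$ of $W$ sums to at most $2b_v$. This holds initially. Step 2 multiplies entries by at most $e^{\alpha/4}<2$, and step 3 then restores the bound.

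The absolute row sums of $B^{-1}\Delta$ are consequently at most $3$. This matrix is similar to the symmetric matrix $M$, so $\|M\|\le3$. We may now apply Lemma A.4 successively to the at most $\ell T$ calls. Outside the stated failure probability, every saved pair satisfies (4) and every witness satisfies (7).

It remains to show that some iteration removes little weight. Assume $m\ge1$, and consider the potential
$$\Phi(W)=\sum_{u<v}\Big(A_{uv}\ln\frac{A_{uv}}{W_{uv}}-A_{uv}+W_{uv}\Big)\ge0,$$
with $0\ln0=0$. Initially, $\Phi\le m\ln(n^2w)-m+\frac12\le2m\ln(nw)$.

Fix an iteration, and write $S=V\setminus U$ and $E_{uv}=\Gamma_u(v)+\Gamma_v(u)$. Since $\Delta$ is symmetric with zero diagonal, (7) gives
$$\sum_{u<v}\Delta_{uv}E_{uv}=\sum_{v\in S}\langle\Delta_v,\Gamma_v\rangle\ge\alpha\, b(S).$$
Also $E_{uv}^2\le2(\mathbf 1_{u\in S}+\mathbf 1_{v\in S})$, so $\sum_{u<v}W_{uv}E_{uv}^2\le4b(S)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, the change in $\Phi$ during step 2 is at most
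$$-\frac\alpha8\sum_{u<v}\Delta_{uv}E_{uv}+\frac{\alpha^2}{64}\sum_{u<v}W_{uv}E_{uv}^2\le-\frac{\alpha^2}{16}\,b(S).$$

In step 3, halving a row and column whose sum is $r>2b_v$ changes $\Phi$ by $d_v\ln2-r/2\le0$.

The values $b(S)$ over all $T$ iterations therefore sum to at most $32m\ln(nw)/\alpha^2$. The smallest is at most $32m\ln(nw)/\ell\le m/4$. Since $d(S)\le b(S)$, the proposition follows. ∎

#### Proof of Lemma A.4

The following deterministic lemma controls the effect of removing vertices during the iteration.

**Lemma A.5.** *Let $X$ be real symmetric with $\|X\|\le1$. Let $P_0,\dots,P_\ell$ be the coordinate projections onto sets $U_0\supseteq\dots\supseteq U_\ell$, and put*
$$F_X(z)=P_\ell(I+zX)P_{\ell-1}(I+zX)\cdots P_1(I+zX)P_0.$$
*If $\|F_X(z)\|\le e^{\ell/8}/(\ell+1)$ for every $z\in Z$, then $\|P_\ell XP_\ell\|\le1/2$.*

Let $R=(\lambda B)^{-1}\Delta$. For fixed sets $U_0,\dots,U_t$ and $z\in Z$, define a *linear run* by omitting the clipping:
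$$x_0=P_0g,\qquad y_j=Rx_{j-1}+(\lambda B)^{-1}\nu_j,\qquad x_j=P_j(x_{j-1}+zy_j).$$
The real and imaginary parts of the vectors $\nu_j$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Hence the real and imaginary parts of every coordinate in a linear run are centered Gaussians. Note that the law of $y_j$ depends on the sets only through $U_0,\dots,U_{j-1}$.

Call $(U_0,\dots,U_t)$ *stable* if, for all $z\in Z$, $1\le j\le t$ and $v\in U_j$, both parts of $y_j(v)$ have standard deviation at most $2\tau$. This is a property of the sets, and it holds vacuously for $t=0$. Since $|z|=1/2$, stability and Minkowski's inequality imply
$$\big(\mathbb E|x_j(v)|^2\big)^{1/2}\le\tau+j\sqrt2\,\tau\le2\ell\tau=\ell^{-1/2}\qquad(0\le j\le t,\ v\in V).\tag{8}$$

**Preserving stability.** Condition on the history before stage $t$, and suppose $(U_0,\dots,U_{t-1})$ is stable. The runs of this stage use fresh Gaussian variables. Couple each run with the linear run driven by the same variables, and exclude three kinds of event.

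1. Some part of some $x_j(v)$, with $j<t$, exceeds one in magnitude in a linear run. By (8), each such event has probability at most $2e^{-\ell/2}$.
2. Some part of some $\nu_j(v)$ exceeds $\sigma\sqrt\ell$ in magnitude. Each such event has probability at most $2e^{-\ell/2}$.
3. For some $z$ and $v$, a part of $y_t(v)$ has standard deviation above $2\tau$, yet has magnitude below $\tau$ in all $\ell$ linear runs. Each such event has probability at most $\mathbb P[|\mathcal N(0,1)|<1/2]^\ell\le e^{-\ell/2}$.

The total excluded probability is $O(n\ell^3e^{-\ell/2})$. Outside the first kind of event, no clipping occurs, so the actual and linear runs coincide. Excluding the third kind as well makes $(U_0,\dots,U_t)$ stable.

**Validity of the witnesses.** If $v$ is removed at this stage, excluding the second kind of event gives
$$\langle\Delta_v,\Gamma_v\rangle\ge\tau\lambda b_v-\sigma\sqrt\ell\ge2\alpha b_v-\alpha\beta_0\ge\alpha b_v.$$

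**Bounding the remaining error.** A union bound over the stages shows that, outside the stated failure probability, (7) holds and $(U_0,\dots,U_\ell)$ is stable. Fix these sets and consider a new linear run. Its final vector is $x_\ell=F_R(z)g+\zeta$, where $F_R$ is defined as in Lemma A.5 and $\zeta$ is centered and independent of $g$. By (8),
$$\tau^2\|F_R(z)\|_F^2\le\mathbb E\|x_\ell\|^2\le n(2\ell\tau)^2.$$
Thus $\|F_R(z)\|\le2\ell\sqrt n$ for all $z\in Z$.

Take $X=M[U_0]/\lambda$. The projections are nested and commute with $B$, so $F_X(z)=B^{1/2}F_R(z)B^{-1/2}$. By (3), $\max_vb_v/\min_vb_v\le4nw$. Using (2), we obtain
$$\|F_X(z)\|\le4\ell nw\le e^{\ell/8}/(\ell+1).$$
Lemma A.5 now gives $\|M[U_\ell]\|\le\lambda/2$. ∎

#### Proof of Lemma A.5

Let $q$ be a real unit vector supported on $U_\ell$, and let $f(z)=q^\top F_X(z)q$. This is a real polynomial of degree at most $\ell$. Every $P_j$ fixes $q$, so
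$$f(0)=1,\qquad f'(0)=\ell\,q^\top Xq.$$

Write $f(z)=\sum_{j=0}^\ell c_jz^j$. Fourier inversion on $Z$ gives $|c_j|2^{-j}\le e^{\ell/8}/(\ell+1)$. Hence
$$|f(z)|\le e^{\ell/8}\qquad\text{whenever }|z|=1/2.\tag{9}$$
For real $y$, symmetry of $X$ gives $\|I+iyX\|\le\sqrt{1+y^2}$. Projections are contractions, so
$$|f(iy)|\le e^{\ell y^2/2}.\tag{10}$$

Consider $\phi(z)=f(z)\exp\big(-\frac\ell2(z-z^2)\big)$ on the half-disc $\{|z|\le1/2,\ \operatorname{Re}z\ge0\}$.

- On the straight side $z=iy$, we have $\operatorname{Re}(z-z^2)=y^2$. So $|\phi|\le1$ by (10).
- On the arc, with $s=\operatorname{Re}z\in[0,1/2]$, we have $\operatorname{Re}(z-z^2)=\frac14+s-2s^2\ge\frac14$. So $|\phi|\le1$ by (9).

By the maximum modulus principle, $\phi(s)\le1=\phi(0)$ for real $s\in[0,1/2]$. Therefore $\phi'(0)=f'(0)-\ell/2\le0$, which means $q^\top Xq\le1/2$.

The polynomial $f(-z)$ also satisfies (9) and (10). The same argument gives $q^\top Xq\ge-1/2$. Since $q$ was arbitrary, the lemma follows. ∎

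#### Proof of Proposition A.3

Inequality (4) and the accuracy of the degree estimates imply that every cluster that arises satisfies
$$\pm(N_C-L_C)\preceq2\theta B[C].\tag{11}$$
The matrix $L_C+K_C$ is the Laplacian of the induced subgraph on $C$ together with a complete graph of edge weight $\beta_0/|C|$. In this augmented graph, vertex $v$ has degree at most $d_v+\beta_0\le b_v$.

**Weight between clusters.** Suppose a vector $x$ causes a split of $C$. By (11), and since $\theta\le\ell^{-2}/12$,
$$x^\top(L_C+K_C)x\le2\ell^{-2}\,x^\top B[C]\,x.$$
Cheeger's inequality gives a sweep cut whose ratio in the augmented graph is at most $2/\ell$. By (11), the server evaluates each ratio within $2\theta$. The chosen cut therefore has true ratio at most $2/\ell+4\theta\le3/\ell$.

Let $e$ be the weight of current edges crossing this cut, and let $S'$ be a side with at most $|C|/2$ vertices. The complete graph contributes at least $\beta_0|S'|/2$ to the cut. The smaller of the two $b$-weights is at most $b(S')$. Hence
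$$e+\frac{\beta_0|S'|}2\le\frac3\ell\,b(S')\le\frac3\ell\big(d(S')+3\beta_0|S'|\big).$$
Since $\ell\ge18$, this gives $e\le3d(S')/\ell$.

Each time a vertex belongs to $S'$, the size of its cluster drops by at least half. This happens at most $\log_2n$ times. The total weight between clusters is thus at most $6m\log_2n/\ell\le m/4$.

**Error inside a cluster.** Let $C$ be a final cluster, and put $x'=\Pi_Cx$. This vector has $b$-weighted mean zero, so the stopping rule and (11) give
$$x'^\top(L_C+K_C)x'\ge(\ell^{-2}-2\theta)\,x'^\top B[C]\,x'\ge\tfrac12\ell^{-2}\,x'^\top B[C]\,x'.$$
Both $L_C$ and $K_C$ annihilate constant vectors. Hence $x'^\top L_Cx'=x^\top L_Cx$ and $x'^\top K_Cx'\le\beta_0\sum_{v\in C}x_v^2$. Applying (11) once more,
$$\big|x'^\top N_Cx'-x^\top L_Cx\big|\le2\theta\,x'^\top B[C]\,x'\le4\theta\ell^2\Big(x^\top L_Cx+\beta_0\sum_{v\in C}x_v^2\Big).$$
Since $4\theta\ell^2=\eta/3$, this is (5). ∎

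### A.4 Proof of Theorem 3.4

Let $k=\lfloor1/(16\varepsilon)\rfloor$, let $r\ge4$ be an integer, and put $s=kr$. By the Gilbert–Varshamov bound, there are at least $e^{sr/8}$ binary $s\times r$ matrices with pairwise Hamming distance at least $sr/4$.

Repeat every column $k$ times. View each resulting $s\times s$ matrix as the biadjacency matrix of a bipartite graph, and add isolated vertices to reach $n\ge2s$.

The difference of two such biadjacency matrices has rank at most $r$ and squared Frobenius norm at least $s^2/4$. Its operator norm is therefore at least $k\sqrt r/2$.

Suppose a private algorithm estimates each biadjacency matrix with error below $k\sqrt r/4$, with probability at least $1/2$. Its success events for different graphs are disjoint. Any two of the graphs differ in at most $s^2$ edges, so group privacy gives
$$1\ge\tfrac12e^{sr/8-\varepsilon s^2}\ge\tfrac12e^{sr/16}>1.$$
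This is a contradiction, so the error is at least $k\sqrt r/4$.

For part 1, take $r=\lfloor(16\eta)^{-2}\rfloor$. The graphs above satisfy $\|L_G\|\le2s$. The negated off-diagonal block of $L_H$ thus estimates the biadjacency matrix with error at most $2\eta s+\beta$. It follows that
$$\beta\ge k\sqrt r/4-2\eta kr\ge k\sqrt r/8=\Omega\big(1/(\eta\varepsilon)\big).$$

For part 2, take $r=\lfloor d/k\rfloor$. The graphs then have maximum degree at most $d$, and $k\sqrt r/4=\Omega(\sqrt{d/\varepsilon})$. ∎
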